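\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sp}{\textsc{Spoiler}\xspace}
\newcommand{\Du}{\textsc{Duplicator}\xspace}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Int}{\mathbb Z}
\newcommand{\fin}{\sqsubseteq^{\mathrm{fin}}_\sigma}

\title{When Do Finite Buffers Suffice?\\ A Dichotomy for Multi-Buffer Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-buffer simulation approximates inclusion between the trace closures of B\"uchi languages. It is decidable for given finite buffer capacities, which suggests trying larger and larger capacities until Duplicator wins. We determine the trace alphabets for which one can decide whether this search will ever succeed. The problem is decidable for arbitrary B\"uchi automata if independence is transitive and no four letters are pairwise independent. For every other trace alphabet it is $\Sigma^0_1$-complete, and it is already hard for automata on which Duplicator wins with unbounded buffers. In particular, it is decidable for three commuting letters and undecidable for four.
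\end{abstract}

\section{Introduction}

Two executions of a concurrent system that differ only in the order of independent actions are usually regarded as one behaviour, a Mazurkiewicz trace. Comparing two finite-state systems $\cA$ and $\cB$ then means asking whether every word of $\cA$ is equivalent to some word of $\cB$. On finite words this inclusion problem is decidable exactly when independence is transitive \cite{AH89}. For classifications of this kind over infinite words see \cite{Kus26}.

Hutagalung, Hundeshagen, Kuske, Lange and Lozes \cite{HHKLL16,HHKLL18} approximate the inclusion by a game. \Sp runs $\cA$ and writes his letters into several FIFO buffers, from which \Du takes them to run $\cB$. If she wins, the inclusion holds. The game is highly undecidable with unbounded buffers, but it is finite when all capacities are finite. They therefore propose an incremental test: increase the capacities until \Du wins. This leaves open when to give up. We call the question whether \emph{some} finite capacities suffice the \emph{capacity problem}.

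For one buffer this is a question about constant lookahead in a regular game, a well-understood subject \cite{HKT12,KZ16}. For several buffers, characterising bounded simulation is the first problem left open in \cite{HHKLL16}. Hutagalung \cite{Hut21} gave a characterisation by Lipschitz continuity for restricted classes of automata. In the related setting of transducers, inclusion with a given delay is decidable \cite{FJLW16}, whereas the existence of a rational resynchroniser is not \cite{BKMPP19}.

We settle the decidability of the capacity problem for every trace alphabet. One might expect transitivity to be the border again, but there is a second one, between three and four commuting letters. Its reason is geometric. By repeating a cycle until the buffers are full, \Sp forces \Du into a state with a parallel cycle. In return, she may keep as many copies of his cycle as she likes. When he switches to a second cycle, she has this freedom in a whole plane, and only the buffer content modulo that plane matters. With four letters two dimensions remain, enough to store a number and to synchronise the players. With three letters only one remains.

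The results are as follows.
\begin{itemize}
\item If independence is not transitive, or if four letters are pairwise independent, then the capacity problem is $\Sigma^0_1$-complete. Hardness holds even when \Du is known to win with unbounded buffers (Thm.~\ref{thm:undec}).
\item For three commuting letters, the set of all positions that \Du wins with some finite capacity is effectively definable in Presburger arithmetic (Thm.~\ref{thm:three}). This is the main technical result.
\item This extends to decidability for all transitive alphabets without four pairwise independent letters. These are therefore exactly the alphabets on which the incremental test has a computable stopping point (Thm.~\ref{thm:main}).
\end{itemize}

\section{B\"uchi Automata, Traces and Vectors}

We use nondeterministic B\"uchi automata (NBA) with one initial state. A finite path is \emph{accepting} if one of its transitions enters an accepting state. A \emph{cycle at $p$} is a nonempty path from $p$ to $p$. It is \emph{simple} if it repeats no state in between. The \emph{vector} $\hat\pi\in\Nat^\Sigma$ of a path $\pi$ counts the occurrences of each letter. A \emph{component} is a maximal strongly connected subgraph.

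A \emph{trace alphabet} is a tuple $\sigma=(\Sigma_1,\dots,\Sigma_k)$ of finite alphabets with union $\Sigma$. Words are \emph{equivalent}, $v\sim w$, if they have the same projection to every $\Sigma_i$. Two letters are \emph{independent} if no $\Sigma_i$ contains both. We call $\sigma$ \emph{transitive} if ``equal or independent'' is an equivalence relation on $\Sigma$. The \emph{width} of $\sigma$ is the largest number of pairwise independent letters.

A set is \emph{definable} if it is defined by a first-order formula over $(\Int,+,<)$ that can be computed from the data at hand. States are coded by numbers. We use the following classical facts.
\begin{itemize}
\item This logic is decidable, and it eliminates quantifiers once congruences are added.
\item The vectors of all paths between two states form a definable set, and likewise for accepting and for non-accepting paths. Conversely, every definable subset of $\Nat^\Sigma$ is effectively the set of vectors of a regular language \cite{Par66,GS66}.
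\item A monadic second-order (MSO) formula over $(\Int,<)$ whose free variables are first-order describes a definable relation. This follows from the translation of MSO into automata \cite{Buc62}.
\item Finite games with $\omega$-regular winning conditions can be solved, and the winner has a finite-memory strategy \cite{BL69}.
\end{itemize}

To \emph{rearrange} a path is to pass to a path with the same ends and the same multiset of transitions. That multiset is always the sum of a simple path and simple cycles. Conversely, by Euler's theorem, a multiset of transitions is that of a path from $p$ to $p'$ if it has the in- and out-degree balance of such a path and its support is connected and touches $p$.

\begin{lemma}\label{lem:euler}
(a) Every infinite path has a prefix $\pi$ containing all of its transitions, and there is a simple cycle $c$ at the end of $\pi$, with the following property. For every $n$ there is a longer prefix $\pi\pi'$ such that $\pi'$ can be rearranged as $c^n\rho'$ for a cycle $\rho'$.

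(b) Let $H$ be strongly connected, and let $c_1,\dots,c_s$ be cycles of $H$ whose vectors span those of all cycles of $H$. For every $j$ and all sufficiently large $k$, some cycle of $H$ with vector $k(\hat c_1+\dots+\hat c_s)$ uses every transition of $H$ at least $j$ times.
\end{lemma}

\begin{proof}
(a) The transitions that occur infinitely often form a strongly connected graph $H$. Take $\pi$ so long that it contains every transition of the path and only transitions of $H$ follow. Take $c$ in $H$. Let $\pi'$ end where it starts and use each transition of $H$ more than $n$ times. Removing $n$ copies of $c$ leaves a cycle.

(b) Take a cycle $h$ using every transition at least $j$ times. After replacing $h$ by a power, $\hat h=\sum_i\lambda_i\hat c_i$ with integers $\lambda_i$. Insert $k-\lambda_i$ copies of each $c_i$.
\end{proof}

\section{The Capacity Problem}

We recall the game of \cite{HHKLL16} on two NBA $\cA$ and $\cB$. A position $(p,w,q)$ consists of a state of each automaton and a word $w$, taken up to equivalence. The $i$-th buffer holds the projection of $w$ to $\Sigma_i$. Play starts in the initial states with $w$ empty. In each round \Sp takes a transition from $p$ to some $p'$, producing its letter $a$. Then \Du takes a possibly empty path from $q$ to some $q'$ whose label $v$ satisfies $wa\sim vw'$ for some $w'$. The next position is $(p',w',q')$.

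A player who cannot move loses. \Du wins an infinite play if \Sp's run is not accepting, or if her own run is accepting and she consumes every letter as often as he produces it.

In the game with \emph{capacity} $K$ she must end each turn with $|w'|\le K$. We write $\cA\fin\cB$ if she wins for some $K\in\Nat$. The \emph{capacity problem} for $\sigma$ is to decide this relation. In \cite{HHKLL16} every buffer has its own capacity, but this does not affect whether finite capacities exist. For fixed $K$ the game is finite. Its winning condition is $\omega$-regular, because the requirement on a letter says that infinitely often it is read or absent from $w$. So the capacity problem is in $\Sigma^0_1$.

\begin{example}
Let $\sigma=(\{a,\#\},\{b,\#\})$, and take the obvious automata $\cA$ for $(ab)^*\#^\omega$ and $\cB$ for $a^*b^*\#^\omega$. With unbounded buffers \Du wins by waiting for $\#$. With a finite capacity \Sp repeats $ab$ until she has consumed a $b$. From then on the $a$'s pile up, and she loses.
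\end{example}

\section{Undecidability}

A \emph{Conway function} is a map $f$ on the positive integers given by $f(x)=\mu_jx/\nu$ for $x\equiv j\pmod m$, where $m,\nu,\mu_0,\dots,\mu_{m-1}$ are positive integers. Such functions simulate counter machines step by step, with configurations coded as products of prime powers \cite{Con72}. Apply this to a machine that counts its steps in an extra counter and idles after halting. It follows that it is $\Sigma^0_1$-hard to decide, given $f$ and $x_0$, whether the \emph{orbit} $x_n=f^n(x_0)$ is bounded.

We say that $(\cA,\cB)$ \emph{encodes} $(f,x_0)$ if \Du wins with unbounded buffers, and $\cA\fin\cB$ holds exactly when the orbit is bounded. In both constructions below, each accepting state of $\cA$ has a one-letter loop as its only outgoing transition. We say that \Sp \emph{stops} when he enters such a state.

The first construction makes \Du compute the orbit in her buffers.

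\begin{lemma}\label{lem:four}
Over four pairwise independent letters, one can construct from $(f,x_0)$ a pair of NBA that encodes it.
\end{lemma}

\begin{proof}
Call the letters $a_0,a_1,a_2,b$. Indices of letters and states are taken modulo $3$. The automaton $\cA$ first reads $a_1^{x_0}a_2^{x_1}a_0^{x_2}$ and reaches $p_0$. Each $p_i$ has an $a_i$-loop, a $b$-transition to $p_{i+1}$, and an $a_i$-transition to an accepting state with an $a_i$-loop.

The automaton $\cB$ starts in $q_0$. Each $q_i$ has an $a_i$-loop, a $b$-transition to $q_{i+1}$, and three separate exits:
\begin{enumerate}
\item[(i)] a path labelled $bb$ to an accepting state with loops on all four letters;
\item[(ii)] a $b$-transition to an accepting state with loops on $a_0,a_1,a_2$;
\item[(iii)] an automaton over $\{a_{i+1},a_{i+2}\}$ that leads to an accepting state with an $a_i$-loop. The vectors of its words are the pairs $(y,f(y))$ with $y\ge1$, which form a definable set.
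\end{enumerate}
No other states are accepting.

\Du skips during the initial word. Afterwards, having consumed $n$ letters $b$, she sits in $q_n$ and holds exactly $x_n,x_{n+1},x_{n+2}$ copies of $a_{n+1},a_{n+2},a_n$, respectively. She consumes further copies of $a_n$ at once. If \Sp stops, she takes exit (iii). If he produces $b$, she waits until she holds at least $x_{n+3}$ copies of $a_{n+1}$. She then moves to $q_{n+1}$ and reduces their number to $x_{n+3}$, which restores the invariant. If he produces a second $b$ or stops while she is waiting, she takes exit (i) or (ii), respectively. This strategy wins, and it needs only finite capacity if the orbit is bounded.

Now let the orbit be unbounded and fix a capacity $K$. In $p_n$, \Sp plays $a_n^{K+1}$, so \Du has to consume an $a_n$. Inductively, she is then in $q_n$ with no $b$ left, or she has entered an exit (ii) or (iii). In the latter case he plays $b$ and stops, and this $b$ is never consumed.

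In the former case let $y$ and $y'$ be the numbers of buffered letters $a_{n+1}$ and $a_{n+2}$. Unless $y\ge1$ and $y'=f(y)$, he stops and wins, since only exit (iii) is open to her. Otherwise he plays $b$ and continues. The number of letters $a_{n+2}$ cannot change in $q_n$ or $q_{n+1}$, so $y'$ is the next value of $y$. The first value is $x_0$. Thus she survives stage $n$ only with $y=x_n$, which is impossible once $x_n>K$.
\end{proof}

In the second construction \Sp writes down the orbit and \Du checks it. Errors are certified by counting an independent letter, an idea that goes back to Ibarra \cite{Iba78}.

\begin{lemma}\label{lem:nontrans}
Let $a\neq b$ be dependent, and let $c$ be independent of both. Over these letters, one can construct from $(f,x_0)$ a pair of NBA that encodes it.
\end{lemma}

\begin{proof}
Put $s=\max_j\mu_j$ and $\langle k\rangle=ac^{s+k}$, and let $w_x=\langle0\rangle^xb$ for $x\ge1$. Let $\cA$ be the obvious automaton for $w_{x_0}\{w_x\mid x\ge1\}^*b^\omega$. The \emph{balance} of a word $w$ is $|w|_c-s|w|_a$. The \emph{error words} are
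\[
\langle-\mu_j\rangle^x\,b\,\langle\nu\rangle^y\langle0\rangle\quad(y\ge0)
\qquad\text{and}\qquad
\langle-\mu_j\rangle^x\,b\,\langle\nu\rangle^y\,b\,c^k\quad(y,k\ge1),
\]
where $x\ge1$ and $x\equiv j\pmod m$. They form a regular language. A word of the first kind has balance $0$ iff $y=f(x)$. A word of the second kind has balance $0$ for some $k$ iff $y<f(x)$.

The automaton $\cB$ starts in a state $h$. Two separate subautomata lead from $h$ back to $h$, reading the words $w_x$ with $x$ even and with $x$ odd, respectively. A third reads the error words and leads to a state $h'$, which has cycles labelled $\langle0\rangle$ and $b$. From $h$ and $h'$, a $b$-transition leads to the only accepting state, which has a $b$-loop.

\Du waits in $h$ with $w_{x_n}$ buffered. If $w_{x_{n+1}}$ follows, she consumes $w_{x_n}$. If \Sp stops, she consumes it and follows him. Suppose instead that $\langle0\rangle^{x_{n+1}+1}$ follows, or some $w_y$ with $y<x_{n+1}$. Then the buffered word is equivalent to an error word. She consumes it and copies \Sp from $h'$. This strategy wins, with finite capacity if the orbit is bounded.

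If $x_n>K$, then \Sp wins against capacity $K$. He plays $w_{x_0}\cdots w_{x_{n-1}}\langle0\rangle^{K+1}$, so \Du must consume one of the last $K+1$ letters $a$. If she has not entered the third subautomaton, she has committed to a parity. He then completes the current factor with the other parity and stops. Otherwise he completes $w_{x_n}$, plays $w_{x_{n+1}}$ and stops. To consume all letters she needs an error word of balance $0$ that begins at some $w_{x_i}$ with $i\le n$. This would imply $x_{i+1}\ne f(x_i)$.
\end{proof}

An alphabet that is not transitive contains three letters as in Lemma~\ref{lem:nontrans}. Hence we obtain the following.

\begin{theorem}\label{thm:undec}
If $\sigma$ is not transitive or has width at least $4$, then its capacity problem is $\Sigma^0_1$-complete. It is already hard for pairs of NBA on which \Du wins with unbounded buffers.
\end{theorem}

\section{Three Commuting Letters}\label{sec:three}

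\noindent\textbf{Notation.} In this section $\cA$ and $\cB$ are NBA over a set $\Gamma$ of three pairwise independent letters. Smaller alphabets are covered by adding unused letters. A position is a triple $x=(p,v,q)$ with $v\in\Nat^\Gamma$. We write $x+w$ for $(p,v+w,q)$. If $\pi$ is a path of $\cA$ from $p$ to $p'$, then $x\pi=(p',v+\hat\pi,q)$.

A \emph{move} from $x$ is a path $\beta$ of $\cB$ from $q$ to some $q'$ with $\hat\beta\le v$. It leads to $y=(p,v-\hat\beta,q')$, written $x\to y$. The same path is then a move from $(x+w)\pi$ to $(y+w)\pi$, for $w\in\Nat^\Gamma$. The move is \emph{thorough} if it is accepting and reads at least one copy of each letter present in $x$.

For use in Section~\ref{sec:trans} we add a safety condition. Let $E$ be a definable set of positions such that $x\to y\in E$ implies $x\in E$. The game from $x$ begins with a turn of \Du, the letters in $x$ count as produced, and she must end every turn in $E$. Let $W_K$ be the set of positions that she wins with capacity $K$, and let $W=\bigcup_KW_K$. Since several moves can be combined into one,
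\begin{equation}\label{eq:mono}
x\to y\in W\ \text{ implies }\ x\in W,\qquad\text{and}\qquad x\in W\ \text{ implies }\ x\pi\in W.
\end{equation}

We shall show that $W$ is definable. The first step describes what \Sp achieves by repeating a cycle.

\begin{lemma}\label{lem:settle}
For every $K$ there is a function $r\colon W_K\to\Nat$ with the following property. Let $y\in W_K$, let $\pi$ be a path of $\cA$ from $y$, and let $c$ be a cycle at its end. Then for some $n\ge1$ there is a move from $y\pi c^n$ to a position $y'\in W_K$ with at most $K$ letters such that:
\begin{enumerate}
\item[(a)] the $\cB$-state of $y'$ lies on a cycle whose vector is a multiple of $\hat c$;
\item[(b)] the move is accepting, or $r(y')\le r(y)$, with strict inequality if $\pi$ is accepting;
\item[(c)] if $c$ is accepting, then the move is thorough, the cycle in (a) is accepting, and $y'$ contains only letters of $c$.
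\end{enumerate}
\end{lemma}

\begin{proof}
Let $r(y)$ be least such that, under some winning strategy from $y$ with capacity $K$, \Sp enters accepting states at most $r(y)$ times before \Du's first accepting move. A finite-memory winning strategy gives such a bound, since otherwise \Sp could repeat a part of the play for ever and win.

Let \Sp play $\pi c^\omega$ against a strategy realising $r(y)$. Some position $y'$ occurs infinitely often after complete traversals of $c$. Her moves between two occurrences form the cycle in (a). Her moves up to one occurrence form the required move, and the rest of her strategy proves (b). If $c$ is accepting, then her run is accepting and every letter is eventually consumed. So (c) holds if the occurrences are late enough and far enough apart.
\end{proof}

We compute $W$ by induction over pairs $(P,Q)$ of a component of $\cA$ and a component of $\cB$. Fix such a pair, and assume that $W$ is definable on all other pairs reachable from it. Among the positions with states in $P\times Q$, consider two sets.
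\begin{itemize}
\item $S$ contains $x$ if, for every path $\pi$ in $P$, we have $x\pi\in E$, and $x\pi e\in W$ for every transition $e$ that leaves $P$ after $\pi$.
\item $T$ contains $x$ if $x\to y$ for some $y\in W$ whose $\cB$-state is outside $Q$.
\end{itemize}
Both are definable and closed under paths in $P$, and on this pair $T\subseteq W\subseteq S$. If $P$ has no transition, then $W=S$ there. Otherwise fix a cycle $t$ through all transitions of $P$. We start $t$ at whichever state is needed. From now on, all paths of $\cA$ lie in $P$.

The \emph{direction} of a simple cycle $c$ of $P$ is the smallest vector $u\in\Nat^\Gamma$ of which $\hat c$ is a multiple. For each direction $u$ we compute, by taking a common multiple, a positive multiple $\ell_u$ of $u$ with two properties. It is a multiple of $\hat c$ for every simple cycle $c$ of direction $u$. Moreover, if a state of $\cB$ lies on a cycle, or an accepting cycle, whose vector is a multiple of $u$, then it lies on one with vector $\ell_u$.

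An \emph{anchor} is a position with $\cA$-state in $P$, together with a direction $u$, such that its $\cB$-state lies on a cycle with vector $\ell_u$. This cycle is its \emph{loop}, and we take it accepting if possible. The anchor is \emph{firm} if its loop is accepting and the position contains only letters of $u$. Two anchors of direction $u$ are \emph{alike} if they differ by a multiple of $\ell_u$.

A \emph{lasso} from a position is a pair $(\pi,c)$ of a path from its $\cA$-state and a simple cycle at the end of that path. A lasso from an anchor of direction $u$ is
\begin{itemize}
\item \emph{idle} if $c$ has direction $u$ and is not accepting,
\item \emph{straight} if $c$ has direction $u$ and is accepting,
\item \emph{turning} if $c$ has another direction.
\end{itemize}
A non-idle lasso is \emph{urgent} in two cases. Either $c$ is accepting, or some strongly connected subgraph $H$ of $P$ contains $c$, a simple cycle of direction $u$ and an accepting state, and all cycles of $H$ have their vectors in the span of $u$ and $\hat c$. Urgency does not depend on $\pi$.

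Now let $y$ be an anchor and $Y$ a set of anchors, each of them given with a \emph{rank} $r(\cdot)\in\Nat$. A non-idle lasso $(\pi,c)$ from $y$ is \emph{covered by $Y$} if, for some $n$, either $y\pi c^n\in T$ or there is a move from $y\pi c^n$ of one of the following types. Here $y'$ has the direction of $c$ and is alike to a member of $Y$, whose rank it inherits, and $\rho$ is some path.
\begin{enumerate}
\item[(U)] The lasso is urgent, and the move is thorough and leads to $y'\rho$.
\item[(N1)] The lasso is not urgent, and the move leads to $y't\rho$.
\item[(N2)] The lasso is not urgent, and the move leads to $y'$. The move is accepting, or $r(y')\le r(y)$, with strict inequality if $\pi$ is accepting.
\end{enumerate}
By increasing $n$ and appending loops of $y'$, we can make the move nonempty and replace $y'$ by any anchor alike to it.

A \emph{certificate} is a finite set $Y$ of ranked anchors in $S$ all of whose non-idle lassos are covered by $Y$. The same anchor may occur with several ranks. In the next proof \Du saves the spare copies of $t$ and later spends them on an accepting move. A similar device is used for energy parity games \cite{CD12}.

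\begin{lemma}\label{lem:sound}
Every member of a certificate belongs to $W$.
\end{lemma}

\begin{proof}
Let $Y$ be a certificate. We take all covering moves nonempty, with $y'\in Y$. If $P$ has an accepting state, fix for each $y\in Y$ a lasso $(\pi_y,c_y)$ such that $\pi_y$ begins with $t$ and $c_y$ is accepting. It is urgent, and covered with some exponent $n_y$. Let $J$ exceed the lengths of all paths $\pi_yc_y^{n_y}$. If $P$ has no accepting state, let $J=1$.

\emph{Triggers.} Fix $y\in Y$ of direction $u$, and $j<J$. For an infinite path from $y$, take $(\pi,c)$ from Lemma~\ref{lem:euler}(a). If this lasso is idle, choose $n$ with $n\hat c=\ell_u$. If it is urgent, choose $n$ and a covering for $(t^j\pi,c)$. Otherwise choose them for $(\pi,c)$. Call the prefix $\pi\pi'$ that the lemma provides for this $n$ a \emph{trigger}. Note that $\pi$ contains every transition of the trigger. By K\"onig's lemma there is an $L$ such that, for all $y$ and $j$, every path of length $L$ from $y$ begins with a trigger.

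\emph{The strategy.} \Du represents the current position as $yt^j\tau$ with $y\in Y$ and $j<J$. We call $t^j$ the \emph{stock} and $\tau$ the \emph{backlog}. She appends \Sp's transitions to $\tau$. As long as $|\tau|\ge L$, she performs a \emph{step}. She rearranges the trigger at the front, so that $\tau=\pi c^n\rho'\tau'$, and proceeds according to its type:
\begin{itemize}
\item idle: she runs her loop and continues with $yt^j\pi\rho'\tau'$;
\item (U): she makes the move and continues with $y'\rho\rho'\tau'$, with empty stock;
\item (N1): she makes the move and continues with $y't^{j+1}\rho\rho'\tau'$;
\item (N2): she makes the move and continues with $y't^j\rho'\tau'$.
\end{itemize}
If the stock reaches $t^J$, she transfers it to the front of the backlog. If $P$ has an accepting state, she also rearranges this $t^J$ to begin with $\pi_{y'}c_{y'}^{n_{y'}}$ and makes the covering move for that lasso at once.

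Whenever a covering leads into $T$ or \Sp leaves $P$, the position is in $W$, by \eqref{eq:mono} and $Y\subseteq S$. She then switches to a winning strategy. Every step consumes a letter, so each turn ends. It ends in $S\subseteq E$, with a bounded number of letters. Hence she switches at only finitely many positions, and one capacity suffices for the whole strategy.

It remains to consider an infinite play without a switch in which \Sp's run is accepting.

\emph{Her run is accepting.} The backlog is bounded, and idle steps remove no transition that enters an accepting state. So there are infinitely many non-idle steps with $\pi c$ accepting. If there are infinitely many (U)-moves, we are done. Otherwise there are only finitely many (N1)-moves, as each of them increases the stock. Then almost all non-idle steps have type (N2), infinitely many of them with $\pi$ accepting. Ranks cannot decrease for ever, so infinitely many of these moves are accepting.

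\emph{All letters are consumed.} We first observe the following, for any set $X$ of transitions.
\begin{quote}
$(\dagger)$ If the backlog contains a transition from $X$, then so does the path $\pi$ of some later non-idle step.
\end{quote}
Indeed, count the letters in $y$, in the stock, and in the backlog before its first transition from $X$. Idle steps do not increase this number. Non-idle steps whose $\pi$ avoids $X$ decrease it.

Suppose that from some point on a letter $b$ is always present but never read. First assume that there are infinitely many (U)-moves. Once $b$ occurs in $y$ or in the stock, this remains so until the next (U)-move, which reads it. So $b$ occurs only in the backlog. By $(\dagger)$ it occurs in $\pi$ in some non-idle step. That step reads $b$, or adds $t$, which contains $b$, to the stock, or moves $b$ into $y$. Each case is a contradiction.

Now assume that there are finitely many (U)-moves. Then eventually all steps are idle or of type (N2), and only \Sp adds transitions to the backlog. As the buffers are bounded, he produces $b$ only finitely often. So his path ends up in a strongly connected graph $H$ that has an accepting state and does not use $b$. By $(\dagger)$, the backlog eventually lies in $H$. After one further (N2)-step, the direction of $y$ is that of a simple cycle of $H$. Since $H$ uses at most two letters, the next non-idle lasso is urgent. This is again a contradiction.
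\end{proof}

A winning strategy yields a certificate, but its size depends on the unknown capacity. We now show that a computable number of anchors covers all turning lassos. The bound is on their number only, not on the vectors they contain.

\begin{lemma}\label{lem:turn}
One can compute a number $N$ with the following property. Let $x\in W_K$ have its states in $P\times Q$. Let $Z$ be the finite set of all $z\in W_K$ that have states in $P\times Q$, contain at most $K$ letters, and satisfy $x\pi\to z$ for some $\pi$. Then there are ranks on $Z$, a set $Y_0$ of fewer than $N$ anchors in $Z$, and a number $M$ such that the following holds. For every anchor $y$ in $Z$, of direction $u$, all turning lassos from $y+M\ell_u$, taken with the rank of $y$, are covered by $Y_0$.
\end{lemma}

\begin{proof}
Take the ranks from Lemma~\ref{lem:settle}, or all ranks $0$ if $P$ has no accepting state. Increasing $M$ does no harm, since a move can begin with additional loops. We may therefore fix the $\cB$-state $q$ and the direction $u$ of $y$, as well as the cycle $c$ of the lasso, and take the union of the resulting sets.

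Let $c$ be a cycle at $p$, put $\ell=\ell_u$, and let $\Pi$ be the plane spanned by $\ell$ and $\hat c$. Choose an integer linear form $\gamma$ with kernel $\Pi$, and a linear form $\alpha$ with $\alpha(\ell)=1$ and $\alpha(\hat c)=0$. A \emph{sheet} is a coset of $\Int\ell+\Int\hat c$ in $\Int^3$. Each value of $\gamma$ is taken on a finite, computably bounded number of sheets. There are three cases.
\begin{enumerate}
\item[I.] Some cycle of $P$ has its vector outside $\Pi$. Choose a cycle $g$ at $p$ that begins with $t$ and has $\hat g\notin\Pi$. Either $t$ itself will do, or $t$ followed by a copy of $t$ with that cycle inserted.
\item[II.] Case I fails, but some cycle of $Q$ has its vector outside $\Pi$. Choose such a cycle $g$ at $q$.
\item[III.] All cycles of $P$ and $Q$ have their vectors in $\Pi$. Put $\hat g=0$.
\end{enumerate}

\emph{Reduction to flat paths.} In case I, Lemma~\ref{lem:euler}(b) gives a $k$ such that, for each simple cycle $d$ of $P$ with $\hat d\notin\Pi$, some cycle $h_d$ with vector $k(\ell+\hat c+\hat d)$ uses every transition at least $2|t|+2$ times. Call $\pi$ \emph{flat} if $|\gamma(\hat\pi)|$ is below a fixed bound. Choose the bound so large that $t\pi_0$ is flat for every simple path $\pi_0$, and that every non-flat path contains $k$ copies of some such $d$. In cases II and III, choose it so that all paths are flat.

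Let $\pi$ be non-flat, and let $\pi_0$ be a simple path with the same ends. Replace $k$ copies of $d$ in $\pi$ by $h_d$. By Euler's theorem,
\[
(y+k\ell)\pi c^k=y\,(t\pi_0)\,t\rho
\]
for some cycle $\rho$ at $p$. So a covering of $(t\pi_0,c)$ yields one of $(\pi,c)$ after $M$ is increased by $k$. Membership in $T$ is preserved. A (U)-move remains thorough, since it reads all letters of $y$ and of $P$. Any other covering move becomes an (N1)-move. It therefore suffices to treat flat paths.

\emph{Replies.} We claim that there is an $m\ge1$ with the following property. For every $y\in Z$ with $\cB$-state $q$ and every path $\pi$ from $y$ to $p$, there is a move from $(y+m\ell)\pi c^n$, for some $n\ge1$, to an anchor $y'\in W$ with the direction of $c$. The move is thorough in the urgent case and satisfies (N2) otherwise. Moreover, $y'\in Z$ unless its $\cB$-state is outside $Q$.

This is Lemma~\ref{lem:settle}, preceded by $m$ loops, except when $c$ is not accepting and urgency is due to a subgraph $H$. In that case Lemma~\ref{lem:euler}(b) gives an accepting cycle $h$ of $H$ at $p$ with $\hat h=k'(\ell+\hat c)$. Three applications of Lemma~\ref{lem:settle} give moves
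\[
y\pi c^{n_1}\to y_1,\qquad y_1h^{n_2}\to y_2,\qquad y_2c^{n_3}\to y',
\]
the second of them thorough. They combine to a thorough move from $(y+k'n_2\ell)\pi c^{n}$, where $n=n_1+k'n_2+n_3$. The number $n_2$ depends only on $y_1$, which ranges over a finite set. This proves the claim.

If $y'$ is outside $Q$, the lasso is covered by means of $T$. We call each remaining pair $(y,\pi)$ with $\pi$ flat a \emph{request}, and fix one such move as its \emph{reply}. The \emph{vector} of the request is that of $(y+m\ell)\pi$. Its \emph{target} is $y'$. Its \emph{value} is $-1$ if the reply is accepting, and $r(y')$ otherwise.

\emph{Choice of $Y_0$.} Since $Z$ is finite and the paths are flat, the requests lie on finitely many sheets. Call a request \emph{long} if its sheet carries requests with the same target and value on which $\alpha$ is unbounded below. Call it \emph{short} otherwise. There are finitely many sheets, targets and values, so $\alpha$ is bounded below on the short requests.

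Two requests with vectors $w$ and $w'$ are \emph{similar} if both are long or both are short, the same letters occur in $w+\hat c$ and $w'+\hat c$, and
\[
w-w'\in\Int\ell+\Int\hat c+\Int\hat g.
\]
In cases I and II there are at most $16\,|\det(\ell,\hat c,\hat g)|$ similarity classes. In case III, $\gamma$ is computably bounded on all paths in $P$ and in $Q$. Hence $\gamma(w)$ is within a computable distance of its value at $x$, and the number of classes is again computably bounded.

In each class consider the requests with the least coefficient of $\hat g$ (all requests, in case III). Select one of least value among them, and put its target into $Y_0$.

\emph{Covering.} Let a request have vector $w$, and let the selected request of its class have vector $w_0$ and target $y'$. Then
\[
w+M'\ell=w_0+i\ell+j\hat c+s\hat g
\]
with integers $i,j$ and $s\ge0$, where $s=0$ in case III. We can ensure $i\ge0$ with one number $M'$ for all requests. For short requests this follows from the lower bound on $\alpha$, as $s$ takes finitely many values. For long requests, replace $w_0$ by a request on the same sheet with the same target and value and sufficiently small $\alpha$.

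Let $M=m+M'$. From $(y+M\ell)\pi c^n$, for a suitable $n$, \Du runs her loop $i$ times and then makes the reply to $w_0$. She reaches $y''+s\hat g$ with $y''$ alike to $y'$. In the urgent case this move is thorough, because similar requests contain the same letters.

If $s=0$, the move has type (U) or (N2), because the selected value is at most that of the given request. If $s>0$ in case I, it leads to $y''g^s$ and has type (U) or (N1). If $s>0$ in case II, she first runs $g$ exactly $s$ times and so reaches $y''$. In that case either $P$ has an accepting state, so that the lasso is urgent with $H=P$, or there are no accepting paths in $P$ and all ranks are $0$. The move has type (U) or (N2), respectively.
\end{proof}

Straight lassos need a different idea. Suppose that $u$ contains two letters and $b$ is the third. Then \Sp can supply some letters $b$ and repeat an accepting cycle until \Du has consumed them. Meanwhile the difference between the other two letters acts as an exact counter, so many firm anchors may be needed.

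A set of anchors is \emph{saturated} if it contains all anchors alike to its members. A saturated set $F$ of firm anchors of direction $u$ is \emph{closed} if, for every $y\in F$ and every straight lasso $(\pi,c)$ from $y$, there is a move from some $y\pi c^n$ into $F$. Such a move can be made thorough by increasing $n$ and appending a loop.

Since $n$ can be increased and $F$ is saturated, the condition for $y=(p,v,q)$ can be restated. There must be an anchor $(p',v',q')\in F$, where $p'$ is the end of $\pi$, and a path $\beta$ of $\cB$ from $q$ to $q'$ with
\begin{equation}\label{eq:answer}
\hat\beta\equiv v+\hat\pi-v'\pmod{\Int\hat c}.
\end{equation}
We call $\beta$ an \emph{answer} to the lasso.

\begin{lemma}\label{lem:few}
Let $u$ contain exactly two letters, and let $b$ be the third. One can compute $N'$ such that a saturated set $F$ of firm anchors of direction $u$ is closed as soon as all straight lassos from $F$ with at most $N'$ letters $b$ have answers.
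\end{lemma}

\begin{proof}
Consider simple cycles $d$ of $P$ and $e$ of $\cB$ that both contain $b$. Choose $D\ge1$ such that, for all such pairs and modulo $\Int\ell_u$:
\begin{enumerate}
\item[(i)] if $\hat d,\hat e,u$ are linearly dependent, then $D\hat d\equiv\mu\hat e$ for an integer $\mu$;
\item[(ii)] otherwise $D\hat t\equiv\lambda\hat d+\mu\hat e$ for integers $\lambda,\mu$.
\end{enumerate}
In (i), comparing the numbers of $b$'s shows that $\mu>0$. Condition (ii) can be met because the three vectors form a basis. Let $k$ be a positive multiple of $D$ that exceeds all $|\lambda|$ and $|\mu|$.

Choose $N'$ so large that two things hold. First, a cycle made of $t^D$ and at most $2k$ simple cycles has at most $N'$ letters $b$. Second, every path of $P$ or $\cB$ with more than $N'-k|P|$ letters $b$ contains more than $k$ copies of a simple cycle containing $b$. Here $|P|$ is the number of states of $P$.

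We use induction on the number of $b$'s. Let $(\pi,c)$ be a straight lasso from $y\in F$ with more than $N'$ of them. Then $\pi$ contains more than $k$ copies of some $d$. Remove $k$ copies to obtain a path $\pi_1$. By induction, $(\pi_1,c)$ has an answer $\beta_1$, leading to some $y_1\in F$. Firm anchors contain no $b$, so $\beta_1$ has as many $b$'s as $\pi_1$. Hence it contains more than $k$ copies of some $e$.

In case (i), inserting $k\mu/D$ further copies of $e$ into $\beta_1$ gives an answer to $(\pi,c)$.

In case (ii), let $\pi_2$ be a cycle at the end of $\pi$ made of $t^D$ and $k-\lambda$ copies of $d$. By assumption, the lasso $(\pi_2,c)$ from $y_1$ has an answer $\beta_2$. We have
\[
\hat\pi_1+\hat\pi_2\equiv\hat\pi+\mu\hat e\pmod{\Int\ell_u}.
\]
Remove $\mu$ copies of $e$ from $\beta_1\beta_2$, or insert $-\mu$ copies if $\mu<0$. At least one copy remains, so the result is a path. Adding the two instances of \eqref{eq:answer} shows that it answers $(\pi,c)$.
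\end{proof}

\begin{lemma}\label{lem:mso}
Let $u$ contain at most two letters, and let $G$ be a saturated set of firm anchors of direction $u$ that is definable with integer parameters. Then the largest closed subset of $G$ is definable with the same parameters.
\end{lemma}

\begin{proof}
Unions of closed sets are closed, so a largest closed subset exists. If $u$ contains one letter, there are finitely many firm anchors up to likeness, and we can try all subsets.

If $u$ contains two letters, extend it to a basis $u,w$ of the integer vectors over these letters. Up to likeness, a firm anchor with vector $iu+zw$ is given by its states, the residue of $i$ modulo $\ell_u/u$, and $z\in\Int$. A saturated set is thus a finite tuple of subsets of $\Int$.

Consider the paths of either automaton with given ends, a given number of $b$'s and a given residue. Their $z$-coordinates form a definable subset $I$ of $\Int$. Such a set is ultimately periodic in both directions, so ``$z'-z\in I$'' can be expressed in MSO over $(\Int,<)$. By Lemma~\ref{lem:few}, only finitely many numbers of $b$'s matter. Hence closedness, in the form \eqref{eq:answer}, is an MSO property.

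By quantifier elimination, membership in $G$ is a Boolean combination of fixed congruences on $z$, conditions on the parameters alone, and inequalities $z\ge\theta_j$. Here the $\theta_j$ are definable functions of the parameters. After a case distinction on the parameters, ``some closed subset of $G$ contains the given anchor'' is therefore an MSO formula whose free variables stand for $z$, $0$ and the $\theta_j$. It describes a definable relation, into which we substitute the functions $\theta_j$.
\end{proof}

We can now describe sufficiently many certificates by a fixed number of integers.

\begin{theorem}\label{thm:three}
Over at most three pairwise independent letters, the set $W$ is definable. A formula for it can be computed from $\cA$, $\cB$ and a formula for $E$.
\end{theorem}

\begin{proof}
We complete the induction step for $(P,Q)$. Take $N$ from Lemma~\ref{lem:turn}. Our parameters are a number $K'$ and a set $Y_0$ of at most $N$ anchors with ranks at most $N$. Let $G_u$ consist of all firm anchors of direction $u$ that are alike to
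\begin{enumerate}
\item[(i)] an anchor in $S$ with at most $K'$ letters whose turning lassos are covered by $Y_0$ when it is given rank $N+1$, or
\item[(ii)] an anchor in $W$ whose $\cB$-state is outside $Q$ and reachable from $Q$.
\end{enumerate}
Let $F_u=G_u$ if $u$ contains all three letters. Otherwise let $F_u$ be the largest closed subset of $G_u$.

Call the parameters \emph{valid} if $Y_0\subseteq S$ and every $y\in Y_0$, of direction $u$, satisfies two conditions. Its turning lassos are covered by $Y_0$, and for each straight lasso $(\pi,c)$ there is a move from some $y\pi c^n$ into $F_u$. Paths enter these conditions only through their ends, their vectors and whether they are accepting. The cycle $c$ ranges over a finite set. So validity is definable, by Lemma~\ref{lem:mso}.

For valid parameters, $Y_0$ together with the anchors of type (i) in the sets $F_u$ is a certificate. Indeed, a move into $F_u$ covers a straight lasso, by (U) or by means of $T$. A firm anchor $y$ whose direction contains all three letters covers its own straight lassos: its loop is a thorough move from $y\pi c^n$ to $y\pi$, where $n\hat c=\ell_u$. So $Y_0\subseteq W$ by Lemma~\ref{lem:sound}.

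We claim that a position $x$ with states in $P\times Q$ is in $W$ iff the following definable condition holds.
\begin{quote}
We have $x\in S$, and for every lasso $(\pi,c)$ from $x$ there is an $n$ such that $x\pi c^n$ is in $T$ or has a move into $Y_0$ for some valid parameters.
\end{quote}
Suppose that the condition holds. By Lemma~\ref{lem:euler}(a) and \eqref{eq:mono}, every infinite path in $P$ has a prefix that takes $x$ into $W$. By K\"onig's lemma these prefixes can be taken of bounded length. \Du wins by waiting for such a prefix, or for \Sp to leave $P$.

Conversely, let $x\in W_K$ and let $(\pi,c)$ be a lasso. Then $x\in S$. By Lemma~\ref{lem:settle}, some $x\pi c^n$ is in $T$ or has a move to an anchor $y_0\in Z$ with the direction of $c$, where $Z$ is as in Lemma~\ref{lem:turn}. In the second case add $y_0$ to the set $Y_0$ of that lemma. Replace each member $y$, of direction $u$, by $y+M\ell_u$, and renumber the ranks in order. The new members are in $W\subseteq S$.

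For large $K'$, the set $G_u$ contains all firm anchors of direction $u$ in $Z$. By Lemma~\ref{lem:settle}(c), the anchors alike to these or to those of type (ii) form a closed set, which is therefore contained in $F_u$. By the same lemma, straight lassos from $Y_0$ have moves into this set. Hence the parameters are valid. After increasing $n$, the position $x\pi c^n$ has a move to the member of $Y_0$ that replaced $y_0$.
\end{proof}

\section{Transitive Alphabets}\label{sec:trans}

Let $\sigma$ be transitive of width at most $3$. Its letters fall into classes of size at most $3$, and letters from different classes are dependent. Every word splits into \emph{blocks}, its maximal factors over one class. \Du has to consume the blocks in order, and within a block only the vector matters. We combine Thm.~\ref{thm:three} with the method of \cite{HKT12,KZ16}, in which a buffered word is summarised by its effect on the automaton.

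The \emph{flag} of a path is $1$ if the path is accepting and $0$ otherwise. A \emph{node} is a pair $(e,R)$ of a transition $e$ of $\cA$ and a set $R$ of pairs $(q,\varphi)$, each consisting of a state of $\cB$ and a flag. It describes a moment at which \Sp has started a new block with $e$, and $R$ lists ways in which \Du can consume everything before $e$. An \emph{outcome} is a tuple $(\varphi,\psi,e',R')$ of two flags and a node. Here $\varphi$ is the flag of the element of $R$ that she eventually uses, and $\psi$ is the flag of \Sp's path from $e$ up to, but excluding, $e'$.

Let $\Gamma$ be a class, $\varphi$ a flag and $O$ a set of outcomes. Restrict both automata to $\Gamma$, and extend their states by a flag that is set to $1$ for good when an accepting state is entered. Let $E$ contain a position $((p,\psi),v,s)$ if the following holds. For every transition $e'$ from $p$ with a letter outside $\Gamma$, there is an outcome $(\varphi,\psi,e',R')\in O$ such that the position has a move to $((p,\psi),0,s')$ for every $s'\in R'$. This set meets the requirements of Section~\ref{sec:three}. Let $W(\Gamma,\varphi,O)$ be the resulting definable winning set.

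Fix a node $(e,R)$ and a set $O$. Consider a finite path $\pi=\pi_1\pi_2$ of $\cA$ that starts with $e$ and ends in $p$, where $\pi_2$ is its last block, over the class $\Gamma$. Let $\psi_1$ and $\psi$ be the flags of $\pi_1$ and $\pi$. Let $R_1(q)$ be the set of pairs (end state, flag) of all paths of $\cB$ from $q$ whose label is equivalent to that of $\pi_1$. We call $\pi$ \emph{decided} if, for some $(q,\varphi)\in R$, one of the following holds.
\begin{enumerate}
\item[(a)] The path $\pi_1$ is nonempty, $\pi_2$ is a single transition $e'$, and $(\varphi,\psi_1,e',R')\in O$ for some $R'\subseteq R_1(q)$.
\item[(b)] We have $((p,\psi),\hat\pi_2,s)\in W(\Gamma,\varphi,O)$ for some $s\in R_1(q)$.
\end{enumerate}
The set $O$ is \emph{enforceable} at $(e,R)$ if every infinite path that starts with $e$ has a decided prefix.

\begin{lemma}\label{lem:enf}
Enforceability is decidable.
\end{lemma}

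\begin{proof}
The \emph{profile} of $\pi$ consists of the first transition of $\pi_2$, the flag $\psi_1$, the map $R_1$, and whether $\pi_1$ is empty. There are finitely many profiles, and the profile determines whether (a) holds at the start of a block. Given the profile, condition (b) is a definable property of the end state, flag and vector of $\pi_2$. By \eqref{eq:mono} it persists while the block grows. The next profile is definable from the same data and the next transition.

We can therefore compute the following finite graph. Its vertices are the profiles that fail (a). An edge stands for a block that leads from one profile to the next and fails (b) at its end.

An infinite path without a decided prefix exists in exactly two situations. Either this graph has an infinite path from the initial profile, or some reachable profile admits an infinite block along which (b) always fails. By Lemma~\ref{lem:euler}(a) and persistence, such a block exists iff there is one of the form $\pi_2c^\omega$, with $c$ a simple cycle of the flagged automaton. This can be expressed by a sentence over $(\Int,+,<)$.
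\end{proof}

The \emph{summary game} is played on nodes. \Du chooses an enforceable set $O$, then \Sp chooses an outcome in $O$, and play continues at its node. A player who cannot choose loses. \Du wins an infinite play if $\varphi=1$ occurs infinitely often or $\psi=1$ occurs only finitely often. By Lemma~\ref{lem:enf} this finite game can be constructed and solved.

\begin{lemma}\label{lem:summary}
Let $q_I$ be the initial state of $\cB$. Then $\cA\fin\cB$ iff \Du wins the summary game from $(e,\{(q_I,0)\})$ for every transition $e$ from the initial state of $\cA$.
\end{lemma}

\begin{proof}
Suppose that she wins the summary game. At a node $(e,R)$ she maintains the following invariant. For each $(q,\varphi)\in R$ she can extend her run so that it consumes exactly the letters before $e$, ends in $q$, and has flag $\varphi$ on the letters produced since the previous node.

She takes the set $O$ prescribed by her strategy and skips until \Sp's path from $e$ is decided. By K\"onig's lemma the wait is bounded. Then she consumes the letters before $e$ according to the pair $(q,\varphi)$ that witnesses this. In case (a) she has reached the next node. In case (b) she also consumes $\pi_1$, reaching $s$, and follows a winning strategy for $W(\Gamma,\varphi,O)$. If the block never ends, she wins. If it ends, the condition $E$ supplies an outcome in $O$ and restores the invariant.

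Only finitely many nodes, sets $O$ and decided paths occur, so one capacity suffices. If a play passes infinitely many nodes, then all letters are consumed, and the winning condition of the summary game gives the condition on acceptance.

Conversely, let $\vartheta$ be a winning strategy with capacity $K$. At a node $(e,R)$, \Du keeps a play according to $\vartheta$ that ends with \Sp's transition $e$. The set $R$ lists all her ways of consuming the remaining letters before $e$, with flags as above.

Consider the continuations of this play up to the first transition $e'$ that starts a block after more than $K$ letters, counted from $e$. By then $\vartheta$ has consumed everything before $e$ and so has realised some $(q,\varphi)\in R$. Each continuation therefore determines an outcome $(\varphi,\psi,e',R')$. Let $O$ be the set of these outcomes.

This set is enforceable. If an infinite path from $e$ has such a transition $e'$, then its prefix ending in $e'$ satisfies (a). Otherwise it ends in an infinite block. After $K+1$ letters of that block, $\vartheta$ has consumed all earlier blocks. From then on it wins the game inside the block, and it stays in $E$ because every exit yields an outcome in $O$. So (b) holds.

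\Du plays $O$ and extends her play by a continuation that realises the outcome chosen by \Sp. An infinite play of the summary game then corresponds to a play according to $\vartheta$, whose visits to accepting states are recorded by the flags. So she wins it.
\end{proof}

Combining Lemmas~\ref{lem:enf} and~\ref{lem:summary} with Thm.~\ref{thm:undec} gives the classification.

\begin{theorem}\label{thm:main}
For every trace alphabet $\sigma$ the following are equivalent.
\begin{enumerate}
\item The capacity problem for NBA over $\sigma$ is decidable.
\item From $\cA$ and $\cB$ one can compute a number $K$ such that \Du wins with capacity $K$ whenever $\cA\fin\cB$.
\item The alphabet $\sigma$ is transitive and has width at most $3$.
\end{enumerate}
If these conditions fail, the capacity problem is $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
The equivalence of 1 and 3 and the last claim have been shown. Given 1, decide the instance. If it is positive, search for a sufficient capacity, and otherwise output $0$. Given 2, solve the finite game with capacity $K$.
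\end{proof}

\begin{remark}
The same classification holds for finite words. There \Sp may end the play in a final state, upon which \Du must empty the buffers and reach a final state, and she wins all infinite plays. For decidability, append $\#^\omega$, where the new letter $\#$ depends on every letter. For hardness, let \Sp end the play instead of stopping. The final states of $\cB$ are its accepting states in Lemma~\ref{lem:four}, and $h$ and $h'$ in Lemma~\ref{lem:nontrans}. So for finite words over four commuting letters, inclusion of trace closures is decidable \cite{AH89}, but it is undecidable whether the incremental test will prove it.
\end{remark}

\section{Conclusion and Further Work}

We have determined the trace alphabets on which one can decide whether multi-buffer simulation holds for some finite capacities. On these alphabets the incremental test of \cite{HHKLL16} can be given a computable stopping point. On all others, no characterisation of bounded multi-buffer simulation for arbitrary automata can be effective, even if unbounded simulation is taken for granted. Two questions remain.

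1. We have not analysed the complexity of the decision procedure or the size of the least sufficient capacity. The proof bounds the number of parameters of a certificate and leaves their values to Presburger arithmetic.

2. The classification is by alphabets, whereas the argument of Section~\ref{sec:three} depends mainly on the dimension of the space spanned by the cycles. A condition on the cycles of the automata alone might therefore give decidability over arbitrary trace alphabets.

\begin{thebibliography}{99}\small
\bibitem{AH89} IJ.~J. Aalbersberg and H.~J. Hoogeboom. Characterizations of the decidability of some problems for regular trace languages. \emph{Math. Systems Theory} 22, 1989.
\bibitem{BKMPP19} S.~Bose, S.~N. Krishna, A.~Muscholl, V.~Penelle and G.~Puppis. On synthesis of resynchronizers for transducers. \emph{MFCS}, 2019.
\bibitem{Buc62} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. \emph{Logic, Methodology and Philosophy of Science}, 1962.
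\bibitem{BL69} J.~R. B\"uchi and L.~H. Landweber. Solving sequential conditions by finite-state strategies. \emph{Trans. AMS} 138, 1969.
\bibitem{CD12} K.~Chatterjee and L.~Doyen. Energy parity games. \emph{Theoret. Comput. Sci.} 458, 2012.
\bibitem{Con72} J.~H. Conway. Unpredictable iterations. \emph{Proc. Number Theory Conference}, Boulder, 1972.
\bibitem{FJLW16} E.~Filiot, I.~Jecker, C.~L\"oding and S.~Winter. On equivalence and uniformisation problems for finite transducers. \emph{ICALP}, 2016.
\bibitem{GS66} S.~Ginsburg and E.~H. Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.} 16, 1966.
\bibitem{HKT12} M.~Holtmann, \L.~Kaiser and W.~Thomas. Degrees of lookahead in regular infinite games. \emph{Log. Methods Comput. Sci.} 8(3), 2012.
\bibitem{Hut21} M.~Hutagalung. Topological characterisation of multi-buffer simulation. \emph{Fundamenta Informaticae} 178, 2021.
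\bibitem{HHKLL16} M.~Hutagalung, N.~Hundeshagen, D.~Kuske, M.~Lange and E.~Lozes. Multi-buffer simulations for trace language inclusion. \emph{GandALF}, EPTCS 226, pp.~213--227, 2016.
\bibitem{HHKLL18} M.~Hutagalung, N.~Hundeshagen, D.~Kuske, M.~Lange and E.~Lozes. Multi-buffer simulations: decidability and complexity. \emph{Inform. and Comput.} 262, 2018.
\bibitem{Iba78} O.~H. Ibarra. The unsolvability of the equivalence problem for $\varepsilon$-free NGSM's with unary input (output) alphabet and applications. \emph{SIAM J. Comput.} 7, 1978.
\bibitem{KZ16} F.~Klein and M.~Zimmermann. How much lookahead is needed to win infinite games? \emph{Log. Methods Comput. Sci.} 12(3), 2016.
\bibitem{Kus26} D.~Kuske. Boolean combinations of $\omega$-rational trace languages: emptiness, rationality, regularity. \emph{MFCS}, LIPIcs 386, article 17, 2026.
\bibitem{Par66} R.~J. Parikh. On context-free languages. \emph{J. ACM} 13, 1966.
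\end{thebibliography}

\end{document}
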